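\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\met}{\mathfrak d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\eb}{\bar e}

\title{A Direct Proof of the Universality of\\ Lazily Adapted Constant Kinky Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Lazily Adapted Constant Kinky Inference (LACKI)} is a form of Lipschitz interpolation that estimates its constant from noisy data. Calliess proved that it learns any continuous function on a compact domain, up to an error set by the noise bound $\eb$ and a tolerance parameter $\lambda$. We derive this theorem, with its convergence rates, from one elementary inequality between two sample points. The argument needs no auxiliary approximant, no regularity of the predictor and no upper bound on the estimated constant. It applies to every $\lambda\ge0$ and gives the limiting error bound $\lambda/2+\eb$, which is sharp. Guarantees for H\"older targets, online learning and tracking control follow from the same inequality.
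\end{abstract}

\section{Introduction}

A controller that learns its model from measurements collects data wherever the plant happens to go. Guarantees for the learner are therefore most useful if they hold for every placement of the inputs and every bounded noise sequence.

\emph{Lipschitz interpolation} \cite{Sukharev,Beliakov}, called \emph{Nonlinear Set Membership} prediction in control \cite{MN}, offers such guarantees. It predicts with the average of the two envelopes of McShane and Whitney \cite{McShane,Whitney}, which requires a Lipschitz constant. The LACKI rule of Calliess \cite{C17} (see also the journal version \cite{CRRM}) uses a noise-tolerant variant $L(n)$ of Strongin's empirical constant \cite{Strongin}. The main result of \cite{C17}, Thm.~2.14, states that this rule is a universal approximator. If the noise is bounded by $\eb$ and the tolerance is $\lambda=2\eb+q$ with $q>0$, then the prediction error for a continuous target is at most $2\eb+3q/2+Cr^\alpha$. Here $r$ is the distance from the query to the data and $\alpha$ is the exponent of the rule.

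The proof in \cite{C17} is a reduction. It approximates the target by a radial basis function network \cite{PS}, shows that the network is Lipschitz, and treats the residual as extra noise in order to bound $L(n)$. It then applies a convergence theorem for H\"older targets, which rests on two further lemmas: H\"older regularity of the predictor and sample-consistency. The network can be replaced by a classical Lipschitz approximation \cite{Geo}, but the other steps remain. We know of no shorter proof in the literature. Later analyses \cite{HRC,HGK} concern Lipschitz targets under random noise.

We avoid the reduction by estimating the prediction directly. The reduction must bound $L(n)$ because it estimates the error by $L(n)r^\alpha$. However, $L(n)$ enters the two envelopes with opposite signs, and after averaging them at suitable samples it multiplies a nonpositive quantity. A large constant therefore does no harm, and the estimate $L(n)r^\alpha$ is needed only when the constant is small.

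Several ingredients have precedents. Our small-constant case is the sample-consistency computation of \cite[Lem.~2.7]{C17}, carried out at the query point. In the large-constant case we bound an envelope through the regularity of the target, as Huang, Roberts and Calliess do in \cite[Thm.~4]{HRC}; their estimate still contains the constant of the predictor. Maddalena and Jones \cite{MJ} showed that, for fixed noise-free data, the predictor tends in $\mathcal L^2$ to the nearest-neighbour rule as the constant grows. They do not bound its distance to the target. Finally, it is well known that a uniformly continuous function is Lipschitz up to an additive $\varepsilon$ under mild conditions (e.g.\ \cite{Vanderbei}). What we add is the cancellation that gives an error bound uniform in the constant, and the resulting proof. None of the cited results is used in our proofs.

Sec.~\ref{sec:lacki} recalls the rule and proves the universality theorem. The whole proof consists of Lem.~\ref{lem:main} and the paragraph following Thm.~\ref{thm:main}. Sec.~\ref{sec:control} gives the consequences for online learning and control, and Sec.~\ref{sec:concl} concludes. Statement numbers and descriptions of earlier LACKI proofs refer to the preprint \cite{C17}.

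\section{Kinky inference with lazily adapted constants}
\label{sec:lacki}

\subsection{The LACKI rule}

\textbf{Setting.} Let $\met$ be a pseudo-metric on the input space $\X$: it is nonnegative, symmetric, zero on the diagonal and satisfies the triangle inequality. Fix $\alpha\in(0,1]$ and put $\rho:=\met^\alpha$. Since $(a+b)^\alpha\le a^\alpha+b^\alpha$ for $a,b\ge0$, $\rho$ is a pseudo-metric too. Outputs lie in $\R^m$, and $\norm{\cdot}$ is the maximum norm.

At step $n$ we have a finite, nonempty sample $\mathcal D_n=\{(s_i,y_i)\}$ of a target $f:\X\to\R^m$, with
\[
\norm{y_i-f(s_i)}\le\eb\qquad\text{for all }i.
\]
We write $G_n$ for the set of its inputs and $\dist(x,G_n):=\min_{s\in G_n}\met(x,s)$. The samples need not be nested.

\begin{defn}[LACKI rule \cite{C17}]
Given parameters $\lambda,\underline L\ge0$, let $L(n)$ be the smallest number $L\ge\underline L$ such that
\begin{equation}\label{eq:fit}
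\norm{y_i-y_j}\le\lambda+L\,\rho(s_i,s_j)\qquad\text{whenever }\rho(s_i,s_j)>0.
\end{equation}
The predictor is defined, in each output coordinate, by
\begin{equation}\label{eq:pred}
\hat f_n(x):=\tfrac12\min_i\bigl(y_i+L(n)\rho(x,s_i)\bigr)+\tfrac12\max_i\bigl(y_i-L(n)\rho(x,s_i)\bigr).
\end{equation}
\end{defn}

The minimum is called the \emph{ceiling} and the maximum the \emph{floor}. As in the universality theorem of \cite{C17}, the optional a priori bounds on the target are set to $\pm\infty$. The noise offset that \cite{C17} adds to the ceiling and subtracts from the floor then cancels in \eqref{eq:pred}.

\subsection{Properties}

The plan is to look at just two samples: the one nearest to the query, and the one that attains the floor. The label of the second can be bounded either through \eqref{eq:fit} or through the target. We use \eqref{eq:fit} when $L(n)$ is small and the target when it is large.

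\begin{lem}[Prediction error at a query]\label{lem:main}
Let $x\in\X$ and $\varepsilon,K\ge0$ satisfy
\begin{equation}\label{eq:cone}
\norm{f(s)-f(x)}\le\varepsilon+K\rho(x,s)\qquad\text{for all }s\in G_n.
\end{equation}
Then
\[
\norm{\hat f_n(x)-f(x)}\le\frac\lambda2+\eb+\varepsilon+\bigl(K+\min\{K,L(n)\}\bigr)\dist(x,G_n)^\alpha .
\]
\end{lem}

\begin{proof}
Fix $L:=L(n)$ and work in one output coordinate. Shifting or negating $f$ and the labels does the same to $\hat f_n$ and preserves the hypotheses. So we may assume $f(x)=0$, and it suffices to bound $\hat f_n(x)$ from above. With $\rho_i:=\rho(x,s_i)$ and $\eta:=\eb+\varepsilon$, we have $y_i\le\eta+K\rho_i$ for all $i$.

Let $k$ minimise $\rho_i$ and let $j$ attain the floor. The ceiling is at most $y_k+L\rho_k$, so
\begin{equation}\label{eq:two}
2\hat f_n(x)\le y_k+y_j-L(\rho_j-\rho_k),\qquad \rho_j-\rho_k\ge0.
\end{equation}

(i) If $L<K$ and $\rho_j>\rho_k$, then $0<\rho(s_j,s_k)\le\rho_j+\rho_k$, and \eqref{eq:fit} gives $y_j\le y_k+\lambda+L(\rho_j+\rho_k)$. By \eqref{eq:two},
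\[
\hat f_n(x)\le y_k+\tfrac\lambda2+L\rho_k\le\eta+\tfrac\lambda2+(K+L)\rho_k .
\]

(ii) Otherwise $L(\rho_j-\rho_k)\ge K(\rho_j-\rho_k)$, so \eqref{eq:two} gives
\[
2\hat f_n(x)\le(\eta+K\rho_k)+(\eta+K\rho_j)-K(\rho_j-\rho_k)=2(\eta+K\rho_k).\qedhere
\]
\end{proof}

\subsubsection{Prediction error bounds and universality}

Queries will range over a compact set $I\subseteq\X$. Samples may lie outside $I$, provided that for some $A\ge0$
\begin{equation}\label{eq:growth}
\norm{f(s)-f(x)}\le A\bigl(1+\rho(x,s)\bigr)\qquad\text{for all }x\in I,\ s\in\textstyle\bigcup_nG_n .
\end{equation}
For continuous $f$ this is automatic if $\X$ is compact, or if the samples stay in a compact set, because $f$ is then bounded on the points concerned. Rem.~\ref{rem:scope} compares it with the assumptions of \cite{C17}.

\begin{thm}[Universality of LACKI]\label{thm:main}
Let $I\subseteq\X$ be compact and let $f:\X\to\R^m$ be continuous and satisfy \eqref{eq:growth}. For every $\varepsilon>0$ there is a constant $C$ such that, for all $\lambda,\underline L\ge0$, all $n$ and all $x\in I$,
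\begin{equation}\label{eq:main}
\norm{\hat f_n(x)-f(x)}\le\frac\lambda2+\eb+\varepsilon+C\dist(x,G_n)^\alpha .
\end{equation}
In particular, if $\lambda=2\eb+q$ with $q>0$, there is a constant $C$ for which the following hold.
\begin{itemize}
\item[(I)] If $x\in I$ and $\dist(x,G_n)\le r_x(n)\to0$, then for all $n$
\[
\norm{\hat f_n(x)-f(x)}\le2\eb+\tfrac{3q}2+C\,r_x(n)^\alpha .
\]
\item[(II)] If $\sup_{x\in I}\dist(x,G_n)\le r(n)\to0$, then for all $n$
\[
\sup_{x\in I}\norm{\hat f_n(x)-f(x)}\le2\eb+\tfrac{3q}2+C\,r(n)^\alpha .
\]
\end{itemize}
For arbitrary $\lambda\ge0$, under the density assumption of (I) or (II), the corresponding error has limit superior at most $\lambda/2+\eb$.
\end{thm}

\begin{proof}
There is a $\delta>0$ such that $\norm{f(s)-f(x)}\le\varepsilon$ whenever $x\in I$ and $\rho(x,s)<\delta$. (Otherwise, by compactness, a sequence of violating pairs would converge to a pair $(x,x)$ with $x\in I$, contradicting continuity at $x$.) If $\rho(x,s)\ge\delta$, the right-hand side of \eqref{eq:growth} is at most $K\rho(x,s)$, where $K:=A(1+1/\delta)$. Hence \eqref{eq:cone} holds for all $x\in I$ and all $n$, and Lem.~\ref{lem:main} gives \eqref{eq:main} with $C=2K$. For (I) and (II), take $\varepsilon=q$. For the last claim, let $n\to\infty$ and then $\varepsilon\to0$.
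\end{proof}

Statements (I) and (II) are the two assertions of \cite[Thm.~2.14]{C17}, with the same error level and rates. For $\lambda=2\eb+q$, the last claim lowers the limiting error from $2\eb+3q/2$ to $2\eb+q/2$. It also covers $\lambda\le2\eb$, where $L(n)$ can diverge. For instance, with $\lambda=0$ the limiting error is at most $\eb$, and the learner does not need to know $\eb$.

\begin{rem}[Samples outside $I$]\label{rem:scope}
The statement of \cite[Thm.~2.14]{C17} mentions only the compactness of $I$. Its proof, however, begins by approximating $f$ uniformly on all of $\X$ by an $\alpha$-H\"older function, using a lemma that assumes $\X\subseteq\R^d$ to be compact. The existence of any such approximant implies \eqref{eq:growth}. Thus Thm.~\ref{thm:main} covers every case in which that proof applies. With no restriction on distant samples the assertion is false, as the next example shows.
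\end{rem}

\begin{ex}[A growth condition is needed]
Take $\X=\R$ with its usual metric, $I=[-1,0]$, $f(x)=x$, $\alpha=\frac12$, $\eb=\underline L=0$ and $\lambda=1$. The nested grids
\[
G_n=\{-i2^{-n}:1\le i\le2^n\}\cup\{4,4^2,\dots,4^n\}
\]
become uniformly dense in $I$. Since $(t-1)/\sqrt t$ increases with $t>0$, the constant is determined by the inputs $-1$ and $4^n$:
\[
L(n)=4^n/\sqrt{4^n+1}\in[2^{n-1},2^n].
\]
At $x=0$ the floor is at least $4^n-2^nL(n)\ge0$, and the ceiling is at least $-1+2^{-n/2}L(n)$. Hence $\hat f_n(0)\to\infty$.
\end{ex}

\begin{ex}[The limiting error is sharp]
Given $\lambda,\eb\ge0$, take $\X=I=[0,1]$, $\underline L=0$, $f(x)=\lambda x$ and $y_i=f(s_i)+\eb$, on any grids containing $0$ and $1$. No two labels differ by more than $\lambda$, so $L(n)=0$ and $\hat f_n\equiv\lambda/2+\eb$. The error at $x=0$ equals $\lambda/2+\eb$ for every $n$.
\end{ex}

\subsubsection{H\"older targets}

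Following \cite{C17}, call $f$ \emph{H\"older up to error $E$} if $f=\phi+\psi$, where $\norm{\psi(x)}\le E$ and $\norm{\phi(x)-\phi(x')}\le L^*\rho(x,x')$ for all $x,x'\in\X$ and some $L^*\ge0$.

\begin{cor}[Targets that are H\"older up to an error]\label{cor:holder}
For such a target, all $n$ and all $x\in\X$,
\[
\norm{\hat f_n(x)-f(x)}\le\frac\lambda2+\eb+2E+\bigl(L^*+\min\{L^*,L(n)\}\bigr)\dist(x,G_n)^\alpha .
\]
\end{cor}

\begin{proof}
Apply Lem.~\ref{lem:main} with $\varepsilon=2E$ and $K=L^*$.
\end{proof}

For $E=0$ this gives the error bound of \cite[Thm.~2.9]{C17}, and convergence no longer requires the hypothesis $L(n)r(n)^\alpha\to0$.

\section{Online learning and model-reference adaptive control}
\label{sec:control}

In this section $\X=\R^d$ with a norm-induced metric, and the data are collected along a trajectory, so that $G_n=\{x_0,\dots,x_{n-1}\}$ for $n\ge1$. The initial predictor $\hat f_0$ is arbitrary. We assume that $f$ is continuous or H\"older up to error $E$, and put
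\[
\beta:=\tfrac\lambda2+\eb\quad\text{in the first case},\qquad \beta:=\tfrac\lambda2+\eb+2E\quad\text{in the second}.
\]
The one-step prediction error is $F_n:=f(x_n)-\hat f_n(x_n)$.

\begin{cor}[Online prediction error]\label{cor:online}
If $(x_n)$ is bounded, then $\limsup_n\norm{F_n}\le\beta$.
\end{cor}

\begin{proof}
Given $\delta>0$, partition the trajectory into finitely many sets of diameter at most $\delta$. We can have $\dist(x_n,G_n)>\delta$ only on the first visit to one of these sets. Hence $\dist(x_n,G_n)\to0$. For continuous $f$, apply \eqref{eq:main} with $I$ the closure of the trajectory, and let $n\to\infty$ and then $\varepsilon\to0$. In the other case, apply Cor.~\ref{cor:holder}.
\end{proof}

With $\lambda=2\eb+q$ this yields the bound $q/2+2\eb+2E$ of \cite[Thm.~2.17]{C17}. The proof there takes $L(n)$ to be bounded, which can fail when $E>0$. An example is $f(x)=\min\{1,\sqrt{|x|}\}$ with $\alpha=E=1$, $\lambda=\eb=0$ and $x_n=(n+1)^{-2}$. The argument above does not need this step.

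In the discrete-time control setting of \cite{C17}, $m=d$ and the deviation $z_n=\xi_n-x_n$ from a reference $(\xi_n)$ obeys
\[
z_{n+1}=Mz_n+\Delta F_n,
\]
where $M\in\R^{d\times d}$ and $\Delta>0$. The passage from prediction error to tracking error is the standard one, used also in \cite[Thm.~3.4]{C17}.

\begin{cor}[Tracking error]
Suppose that $M$ has spectral radius less than $1$ and that $(\xi_n)$ and $(F_n)$ are bounded. Then $\limsup_n\norm{z_n}\le\sigma\beta$, where $\sigma:=\Delta\sum_{i\ge0}\norm{M^i}<\infty$ in the induced matrix norm.
\end{cor}

\begin{proof}
The norms $\norm{M^i}$ decay geometrically, and $z_n=M^nz_0+\Delta\sum_{i<n}M^iF_{n-1-i}$. Thus $(z_n)$ is bounded, and so is $(x_n)$. By Cor.~\ref{cor:online}, for each $\varepsilon>0$ there is an $N$ with $\norm{F_n}\le\beta+\varepsilon$ for all $n\ge N$. Restarting the recursion at $N$ gives $\norm{z_{N+t}}\le\norm{M^t}\norm{z_N}+\sigma(\beta+\varepsilon)$. Let $t\to\infty$ and then $\varepsilon\to0$.
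\end{proof}

\section{Conclusions}
\label{sec:concl}

The universality of LACKI follows from the two-sample inequality \eqref{eq:two} and uniform continuity. The proof applies on any pseudo-metric space and to any tolerance $\lambda\ge0$, and it identifies the worst-case limiting error as exactly $\lambda/2+\eb$.

We used only that $L(n)$ is nonnegative and satisfies \eqref{eq:fit}, and never that it is the smallest such constant. All our upper bounds therefore remain valid if $L(n)$ is enlarged in any way, for example by a safety factor. The minimal choice can still help by smoothing random noise, an effect that worst-case bounds do not capture and that is studied in \cite{HRC}.

\begin{thebibliography}{99}

\bibitem{Beliakov} G.~Beliakov. Interpolation of Lipschitz functions. \emph{J. Comput. Appl. Math.}, 196:20--44, 2006.

\bibitem{C17} J.-P. Calliess. Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. arXiv:1701.00178, 2017.

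\bibitem{CRRM} J.-P. Calliess, S.~J. Roberts, C.~E. Rasmussen and J.~Maciejowski. Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. \emph{Automatica}, 122, 2020.

\bibitem{Geo} G.~Georganopoulos. Sur l'approximation des fonctions continues par des fonctions lipschitziennes. \emph{C. R. Acad. Sci. Paris}, 264, 1967.

\bibitem{HGK} R.~Hong, H.~Ghoukasian and A.~Kratsios. A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations. arXiv:2609.03129, 2026.

\bibitem{HRC} J.~W. Huang, S.~Roberts and J.-P. Calliess. Lipschitz interpolation: non-parametric convergence under bounded stochastic noise. arXiv:2310.07039, 2023.

\bibitem{MJ} E.~T. Maddalena and C.~N. Jones. NSM converges to a k-NN regressor under loose Lipschitz estimates. arXiv:2003.09870, 2020.

\bibitem{McShane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

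\bibitem{MN} M.~Milanese and C.~Novara. Set membership identification of nonlinear systems. \emph{Automatica}, 40:957--975, 2004.

\bibitem{PS} J.~Park and I.~W. Sandberg. Universal approximation using radial-basis-function networks. \emph{Neural Computation}, 3:246--257, 1991.

\bibitem{Strongin} R.~G. Strongin. On the convergence of an algorithm for finding a global extremum. \emph{Engineering Cybernetics}, 11:549--555, 1973.

\bibitem{Sukharev} A.~G. Sukharev. Optimal method of constructing best uniform approximations for functions of a certain class. \emph{USSR Comput. Math. Math. Phys.}, 18(2):21--31, 1978.

\bibitem{Vanderbei} R.~J. Vanderbei. Uniform continuity is almost Lipschitz continuity. Technical report, Princeton University, 1991.

\bibitem{Whitney} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36:63--89, 1934.

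\end{thebibliography}

\end{document}
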